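\documentclass[11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\XX}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\renewcommand{\leq}{\leqslant}
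\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries Warped proximal iterations without\\ the projection step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the geometric approach to monotone inclusions, a warped resolvent
supplies a half-space and the iterate is then projected onto it. We
determine the kernels for which the projection can be omitted, that is,
for which iterating the warped resolvent solves every consistent
monotone inclusion. Such a kernel must be the gradient of a convex
function $f$, since every other kernel produces periodic orbits. In
finite dimensions this is also sufficient. In reflexive spaces, for
kernels that are uniformly continuous on bounded sets along with their
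inverses, weak convergence is equivalent to one further condition on
the conjugate of $f$. This condition is strictly weaker than the
customary weak sequential continuity of $\nabla f$. It nevertheless
fails for smooth kernels arbitrarily close to the identity of a Hilbert
space, and for every such kernel on $L^p(0,1)$ when $p\neq 2$. When it
fails, the Bregman proximal point algorithm has no weak limit on some
smooth convex minimization problem that has solutions.
\end{abstract}

\section{Introduction}
\label{sec:1}

In all that follows, $\XX$ is a reflexive real Banach space with dual
$\XX^*$ and pairing $\pair{\cdot}{\cdot}$. Hilbert spaces are
identified with their duals. The underlying problem is the following.

\begin{problem}
\label{prob:1}
Given a maximally monotone operator $M\colon\XX\to 2^{\XX^*}$ for which
$\zer M=\{x\in\XX\mid 0\in Mx\}$ is nonempty, construct a point in
$\zer M$.
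\end{problem}

Let $U\colon\XX\to\XX^*$ and suppose that
\begin{equation}
\label{e:def}
\ran U\subset\ran(U+M)\quad\text{and}\quad U+M\;\text{is injective},
\end{equation}
where injectivity means that distinct points have disjoint images. Then
$J_M^U=(U+M)^{-1}\circ U\colon\XX\to\XX$ is the \emph{warped resolvent}
of B\`ui and Combettes \cite{Jmaa20}; see also \cite{Baus10,Gise21}. We
shall consider the operators $U$ that can be paired with any $M$.

\begin{definition}
\label{d:1}
An operator $U\colon\XX\to\XX^*$ is a \emph{kernel} if \eqref{e:def}
holds for every maximally monotone $M\colon\XX\to 2^{\XX^*}$. A kernel
is \emph{uniform} if $U$ and $U^{-1}$ are uniformly continuous on
bounded sets.
\end{definition}

Kernels are bijective, all of them are uniform in finite dimensions,
and every strongly monotone Lipschitzian operator is a uniform kernel
(Lemma~\ref{l:2}).

In \cite{Acta24}, Combettes derives the classical Hilbertian splitting
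methods from a two-step scheme. The first step computes
$p_n=J_M^Ux_n$, and thus a point $(p_n,Ux_n-Up_n)$ in the graph of $M$.
The second projects $x_n$ onto a half-space which is built from this
point and contains $\zer M$. Weak convergence holds for every strongly
monotone Lipschitzian kernel \cite[Theorem~4.12]{Acta24}. Similar
corrections are used in \cite{Jmaa20,Gise21,Lata17,Marc26}. For some
kernels, however, the plain iteration
\begin{equation}
\label{e:plain}
(\forall n\in\NN)\quad x_{n+1}=J_M^Ux_n
\end{equation}
already solves every instance of Problem~\ref{prob:1}. In a Hilbert
space this is so for $U=\Id$ \cite{Rock76} and, by renorming, for
self-adjoint strongly monotone linear kernels
\cite[Section~5.4.5]{Acta24}. Our question is: \emph{for exactly which
kernels is the projection step unnecessary?}

The known sufficient conditions concern gradients $U=\nabla f$, for
which \eqref{e:plain} is the Bregman proximal point algorithm
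\cite{Cens92,Ecks93}. In infinite dimensions, the standard analysis
shows that its weak cluster points are solutions. Weak convergence is
then obtained by assuming that the solution is unique or that
$\nabla f$ is weakly sequentially continuous, or by postulating the
uniqueness of the cluster point \cite{Sico03,Bura00,Kami04}. Other
results on uncorrected iterations link the kernel to the operator, as
in the forward-backward method \cite[Section~8]{Acta24} and in
\cite{Lema26,Quwu26}. We are not aware of a necessary condition in the
literature. Our main result is a characterization, in which $f^*$ is
the conjugate of $f$ and $\weakly$ denotes weak convergence.

\begin{theorem}
\label{t:1}
Let $U$ be a uniform kernel. Then these statements are equivalent:
\begin{enumerate}
\item
\label{t:1i}
For every instance of Problem~\ref{prob:1} and every $x_0\in\XX$, the
sequence \eqref{e:plain} converges weakly.
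\item
\label{t:1ii}
For every instance of Problem~\ref{prob:1}, every $x_0\in\XX$, and
every real sequence $(\gamma_n)_{n\in\NN}$ with $\inf\gamma_n>0$, the
iterates $x_{n+1}=J_{\gamma_nM}^Ux_n$ converge weakly to a point in
$\zer M$.
\item
\label{t:1iii}
$U=\nabla f$ for a convex function $f\colon\XX\to\RR$ such that,
whenever $u_n\weakly 0$ and $v_n\weakly 0$ in $\XX^*$,
\begin{equation}
\label{e:star}
f^*(u_n)-f^*(v_n)\to 0\quad\Rightarrow\quad
(\forall y\in\XX^*)\;\;f^*(y+u_n)-f^*(y+v_n)\to 0.
\end{equation}
\end{enumerate}
If $U=\nabla f$ and \eqref{e:star} fails, then \ref{t:1i} fails with
$M=\nabla\varphi$, where $\varphi$ is convex, has a Lipschitzian
gradient, and attains its minimum.
\end{theorem}

In Euclidean spaces \eqref{e:star} is automatic, and the theorem says
that Bregman kernels are the only ones that need no correction. In
infinite dimensions, it gives weak convergence for kernels which are
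not weakly sequentially continuous, such as $x\mapsto(1+\|x\|^2)x$ on a
Hilbert space. It also shows that no uniform kernel on $L^p(0,1)$,
$p\neq 2$, satisfies \ref{t:1i}. In particular, the weak continuity
hypothesis on the duality mapping in \cite{Kami04} cannot simply be
deleted.

Section~\ref{sec:2} collects the basic properties of kernels.
Section~\ref{sec:3} deals with kernels that are not gradients. In
Section~\ref{sec:4}, \eqref{e:star} is shown to be equivalent to an
Opial lemma for Bregman distances. Theorem~\ref{t:1} is proved in
Section~\ref{sec:5}, and its consequences are drawn in
Section~\ref{sec:6}.

\section{Kernels}
\label{sec:2}

\subsection{Notation and background}

The distance function to a set $C$ is $d_C$ and the graph of $M$ is
$\gra M$. For $x\in\XX$ and $E\subset\XX^*$, the notation $x\perp E$
means that $\pair{x}{\cdot}$ vanishes on $E$. A function $f$ is
\emph{supercoercive} if $f(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$.
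The \emph{Bregman distance} of a G\^ateaux differentiable convex
function $f\colon\XX\to\RR$ is
\begin{equation}
D(z,x)=f(z)-f(x)-\pair{z-x}{\nabla f(x)}\geq 0.
\end{equation}

\begin{lemma}[{\cite{Rock70}, \cite[Chapters~26 and 32]{Zeid90}}]
\label{l:1}
Let $M\colon\XX\to 2^{\XX^*}$ be maximally monotone and let
$U\colon\XX\to\XX^*$ be monotone.
\begin{enumerate}
\item
\label{l:1i}
Every monotone subset of $\XX\times\XX^*$ lies in the graph of a
maximally monotone operator. The subdifferential of a continuous convex
function is maximally monotone.
\item
\label{l:1ii}
$U$ is maximally monotone if and only if it is norm-to-weak continuous.
\item
\label{l:1iii}
If $U$ is continuous and, for every $z\in\XX$,
$\pair{x-z}{Ux}/\|x\|\to+\infty$ as $\|x\|\to+\infty$, then
$\ran(U+M)=\XX^*$.
\item
\label{l:1iv}
If $v_n\in Mx_n$, $x_n\weakly x$, and $v_n\to 0$, then $x\in\zer M$.
\end{enumerate}
\end{lemma}

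The next lemma is Hoffman's error bound \cite{Hoff52}, applied in the
finite-dimensional quotient of $\XX$ by $\bigcap_i\ker d_i$.

\begin{lemma}
\label{l:hof}
Let $d_0,\ldots,d_j\in\XX^*$ and set
$C=\{x\in\XX\mid\min_i\pair{x}{d_i}\geq 0\}$. Then there exists
$\kappa\in\RPP$ such that, for every $x\in\XX$,
$d_C(x)\leq\kappa\max_i\max\{0,-\pair{x}{d_i}\}$.
\end{lemma}

\subsection{General kernels}

\begin{lemma}
\label{l:2}
Let $U\colon\XX\to\XX^*$.
\begin{enumerate}
\item
\label{l:2i}
If $U$ is a kernel, it is a strictly monotone norm-to-weak continuous
bijection. If also $\dim\XX<+\infty$, it is uniform.
\item
\label{l:2ii}
If $U$ is strongly monotone and Lipschitzian, it is a uniform kernel.
\item
\label{l:2iii}
If $U$ is continuous and is the gradient of a strictly convex
supercoercive function $f$, it is a kernel.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:2i}: Suppose that $\pair{x-z}{Ux-Uz}\leq 0$. Then the set
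$\{(x,-Ux),(z,-Uz)\}$ is monotone and, if $M$ is a maximally monotone
extension of it, $0\in(U+M)x\cap(U+M)z$. Hence $x=z$, which proves
strict monotonicity. Given $y\in\XX^*$, the constant operator
$M\equiv U0-y$ in \eqref{e:def} yields $y\in\ran U$. Thus $U$ is
bijective, and $U+M$ is surjective for every maximally monotone $M$.

Next, let $(z,y)$ be monotonically related to $\gra U$, and let $x$ be
a zero of $U+\partial(\|\cdot-z\|^2/2)-y$. Then
$0\leq\pair{x-z}{Ux-y}=-\|x-z\|^2$, so $x=z$ and, in turn, $Uz=y$.
Therefore $U$ and $U^{-1}$ are maximally monotone, and
Lemma~\ref{l:1}\ref{l:1ii} gives the remaining claims.

\ref{l:2ii}--\ref{l:2iii}: Strict monotonicity makes $U+M$ injective,
and Lemma~\ref{l:1}\ref{l:1iii} makes it surjective; in \ref{l:2iii},
use $\pair{x-z}{Ux}\geq f(x)-f(z)$. In \ref{l:2ii}, $U^{-1}$ is
Lipschitzian.
\end{proof}

\subsection{Gradient kernels}

The following facts are standard in the theory of Bregman methods
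\cite{Sico03,Ecks93}.

\begin{lemma}
\label{l:3}
Let $U=\nabla f$ be a uniform kernel and set $g=f^*$.
\begin{enumerate}
\item
\label{l:3i}
$\nabla g=U^{-1}$, the operators $U$ and $U^{-1}$ are bounded on
bounded sets, and $f$ and $g$ are supercoercive and Lipschitzian on
bounded sets.
\item
\label{l:3ii}
$D(z,x)=f(z)+g(Ux)-\pair{z}{Ux}=g(Ux)-g(Uz)-\pair{z}{Ux-Uz}$ and
$D(z,x)\leq\pair{z-x}{Uz-Ux}$.
\item
\label{l:3iii}
If $(z_n)_{n\in\NN}$ and $(x_n)_{n\in\NN}$ are bounded and
$D(z_n,x_n)\to 0$, then $Uz_n-Ux_n\to 0$ and $z_n-x_n\to 0$.
\item
\label{l:3iv}
$D(z,x)-D(z,p)=D(p,x)+\pair{p-z}{Ux-Up}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:3i}: We have $\partial g=U^{-1}$, and a uniformly continuous
operator on a ball is bounded. If $f\leq\beta$ on the ball of center
$0$ and radius $r$, then $g\geq r\|\cdot\|-\beta$. The same holds with
$f$ and $g$ interchanged.

\ref{l:3ii} and \ref{l:3iv}: Expand, using $f(x)+g(Ux)=\pair{x}{Ux}$
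and $D(z,x)+D(x,z)=\pair{z-x}{Uz-Ux}$.

\ref{l:3iii}: Let $\omega$ be the modulus of continuity of $U$ on a
sufficiently large ball. For $\|h\|=1$ and $t\in\left]0,1\right]$,
\begin{equation}
0\leq D(z_n+th,x_n)\leq D(z_n,x_n)+t\pair{h}{Uz_n-Ux_n}+t\omega(t).
\end{equation}
Hence $\varlimsup\|Uz_n-Ux_n\|\leq\omega(t)$. Let $t\downarrow 0$ and
use the uniform continuity of $U^{-1}$.
\end{proof}

\section{Periodic orbits}
\label{sec:3}

\subsection{Preview}

We show that a kernel which is not a gradient makes \eqref{e:plain}
cycle, and that no fixed relaxation parameter prevents this. Uniformity
is not needed. The cycle is found in a plane, near a point at which the
derivative is not symmetric. Since the kernel need not be Lipschitzian,
we locate this point through its resolvent.

\begin{lemma}
\label{l:4}
Let $V\colon\RR^2\to\RR^2$ be continuous and monotone, and suppose that
$V$ is not a gradient. Then, at some point, $V$ is differentiable with
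a nonsymmetric derivative.
\end{lemma}
\begin{proof}
By Minty's theorem, $J=(\Id+V)^{-1}$ is a monotone nonexpansive
homeomorphism of $\RR^2$. By Rademacher's theorem, it is differentiable
almost everywhere. Suppose that its derivative is symmetric almost
everywhere. Then the distributional curl of $J$ vanishes, so
$J=\nabla h$ with $h$ convex. Since $\partial h^*=\Id+V$ is
single-valued, $V=\nabla(h^*-\|\cdot\|^2/2)$, a contradiction.

Thus $G=J'(\bar r)$ exists and is nonsymmetric for some $\bar r$. If
$Gs=0$ with $s\neq 0$, then $(G+G^\top)s=0$ because $G+G^\top$ is
positive semidefinite. Hence $(G-G^\top)s=0$, which is impossible for a
nonzero skew $2\times 2$ matrix. Therefore $G$ is invertible, and the
continuous inverse $\Id+V$ of $J$ is differentiable at $J\bar r$ with
the nonsymmetric derivative $G^{-1}$.
\end{proof}

\subsection{Gradients are the kernels without cycles}

\begin{theorem}
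\label{t:2}
Let $U$ be a kernel. Then exactly one of these alternatives occurs:
\begin{enumerate}
\item
\label{t:2i}
$U$ is the G\^ateaux gradient of a continuous strictly convex function
and, for every maximally monotone $M$, each periodic point of $J_M^U$
is a fixed point.
\item
\label{t:2ii}
For every $\lambda\in\RPP$ and every sufficiently large $N\in\NN$,
there is an instance of Problem~\ref{prob:1} for which
$\Id+\lambda(J_M^U-\Id)$ has an orbit of minimal period $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The alternatives are incompatible. For each injective linear operator
$P\colon\RR^2\to\XX$, the operator $V=P^*\circ U\circ P$ is continuous
and monotone by Lemma~\ref{l:2}\ref{l:2i}.

Suppose first that each of these operators is a gradient, and set
$f(x)=\int_0^1\pair{x}{U(tx)}dt$. On every subspace of dimension at most
$2$, $f$ is a potential for the restriction of $U$. Any two vectors lie
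in such a subspace. Hence $f$ is strictly convex, with G\^ateaux
gradient $U$. It is lower semicontinuous and finite, hence continuous.
Now let $x_0,\ldots,x_N=x_0$ be a periodic orbit of $J_M^U$, and set
$v_n=Ux_{n-1}-Ux_n\in Mx_n$. Since $\sum_{n=1}^Nv_n=0$,
\begin{equation}
0\leq\frac{1}{2N}\sum_{m,n=1}^N\pair{x_n-x_m}{v_n-v_m}
=\sum_{n=1}^N\pair{x_n}{v_n}=-\sum_{n=1}^ND(x_n,x_{n-1}).
\end{equation}
The orbit is therefore constant, and \ref{t:2i} holds.

Suppose now that, for some $P$, $V$ is not a gradient.
Lemma~\ref{l:4} provides $\bar s\in\RR^2$ such that $K=V'(\bar s)$ is
nonsymmetric. Since $K$ is also monotone, $\det K>0$. Let $Q$ be the
rotation by $\pi/2$. As $K^{-1}$ is nonsymmetric,
$\tr(K^{-1}Q)\neq 0$. We can thus choose $\nu\in\RR$ and then
$\alpha\in\RPP$ so that
\begin{equation}
\Omega=\alpha K^{-1}(\Id+\nu Q)\quad\text{satisfies}\quad
\tr\Omega=0\quad\text{and}\quad\det\Omega=1.
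\end{equation}
Then $\Omega^2=-\Id$ and $\pair{s}{K\Omega s}=\alpha\|s\|^2$ for every
$s\in\RR^2$. Set
\begin{equation}
\theta=\frac{2\pi}{N},\quad T=(\cos\theta)\Id-(\sin\theta)\Omega,
\quad\text{and}\quad W=\Id+\lambda^{-1}(T-\Id).
\end{equation}
As $N\to+\infty$, $(\lambda/\theta)W^\top K(\Id-W)\to K\Omega$. Hence,
for all large $N$,
\begin{equation}
\label{e:pd}
(\forall s\in\RR^2\smallsetminus\{0\})\quad\pair{Ws}{K(s-Ws)}>0.
\end{equation}
Fix such an $N$ and $s_0\neq 0$. The orbit of $s_0$ under $T$ has
minimal period $N$. Let $\Sigma$ be the union of this orbit and
$\{0\}$. For $t\in\RPP$ and $s\in\Sigma$, set
\begin{equation}
x(s)=P(\bar s+ts),\quad p(s)=P(\bar s+tWs),\quad
v(s)=Ux(s)-Up(s).
\end{equation}
For distinct $s$ and $s'$ in $\Sigma$, the differentiability of $V$ at
$\bar s$ gives
\begin{equation}
\pair{p(s)-p(s')}{v(s)-v(s')}
=t^2\pair{W(s-s')}{K(\Id-W)(s-s')}+o(t^2).
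\end{equation}
By \eqref{e:pd}, the finite set $\{(p(s),v(s))\}_{s\in\Sigma}$ is
monotone for small $t$. Extend it to a maximally monotone operator $M$.
Since $v(0)=0$, $\zer M\neq\varnothing$. Moreover,
$Ux(s)\in(U+M)p(s)$, that is, $p(s)=J_M^Ux(s)$. Finally,
$x(s)+\lambda(p(s)-x(s))=x(Ts)$, which proves \ref{t:2ii}.
\end{proof}

\begin{remark}
The forward-backward method iterates a warped resolvent with
$U=\gamma^{-1}\Id-B$, which need not be a gradient
\cite[Section~8.2]{Acta24}. This is consistent with Theorem~\ref{t:2},
since that kernel is used only when $M-B$ is monotone.
\end{remark}

\section{An Opial lemma for Bregman distances}
\label{sec:4}

\subsection{Preview}

In this section, $U=\nabla f$ is a uniform kernel and $g=f^*$. In a
Hilbert space, a bounded sequence converges weakly if its distance to
each of its weak cluster points converges \cite{Opia67}. We determine
when this remains true for $D$. The tool is the family of functions
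$y\mapsto\lim g(y+u_n)$, where $u_n\weakly 0$. For norms, these are the
types of Krivine and Maurey \cite{Kriv81}. Conditions on types in the
spirit of \eqref{e:star}, such as Kalton's property (M) \cite{Kalt93},
are familiar in Banach space geometry.

\begin{lemma}
\label{l:5}
Let $Y$ be a finite-dimensional subspace of $\XX^*$ and suppose that
$u_n\weakly 0$ in $\XX^*$. Then, along a subsequence, $\|u_n\|$
converges and the functions $(y,t)\mapsto g(y+tu_n)$ converge, together
with their gradients, locally uniformly on $Y\times\RR$ to a convex
$C^1$ function $F$. If $\lim\|u_n\|=0$, then $F(y,t)=g(y)$. Otherwise,
$\partial_tF(y,t)>0$ for $t>0$, and $F(y,\cdot)$ maps $\RP$ onto
$\left[g(y),+\infty\right[$.
\end{lemma}
\begin{proof}
The functions and their gradients are uniformly bounded and
equicontinuous on bounded sets, so the Arzel\`a--Ascoli theorem
applies. The case $\lim\|u_n\|=0$ is clear. In the other case, for
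$t>0$,
\begin{equation}
t\,\partial_tF(y,t)=\lim\pair{\nabla g(y+tu_n)-\nabla g(y)}{tu_n},
\end{equation}
which is strictly positive by Lemma~\ref{l:3}\ref{l:3ii}--\ref{l:3iii}.
Convexity then gives $F(y,t)\to+\infty$ as $t\to+\infty$.
\end{proof}

\subsection{Equivalent conditions}

\begin{proposition}
\label{p:1}
These statements are equivalent:
\begin{enumerate}
\item
\label{p:1i}
\eqref{e:star} holds whenever $u_n\weakly 0$ and $v_n\weakly 0$.
\item
\label{p:1ii}
If $(y_n)_{n\in\NN}$ converges weakly in $\XX^*$ and
$(g(y_n))_{n\in\NN}$ converges, then $(\nabla g(y_n))_{n\in\NN}$
converges weakly.
\item
\label{p:1iii}
If $u_n\weakly 0$ and $v_n\weakly 0$, then the sign ($-$, $0$, or $+$)
of $\lim(g(y+u_n)-g(y+v_n))$ is the same for all $y\in\XX^*$ at which
this limit exists.
\item
\label{p:1iv}
If $(x_n)_{n\in\NN}$ is bounded in $\XX$ and $(D(z,x_n))_{n\in\NN}$
converges for each of its weak sequential cluster points $z$, then
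$(x_n)_{n\in\NN}$ converges weakly.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}$\Rightarrow$\ref{p:1iii} and
\ref{p:1ii}$\Rightarrow$\ref{p:1iii}:
Let $Y$ be the span of two points at which the limit exists. Along a
common subsequence, Lemma~\ref{l:5} associates functions $F$ and $G$
with $(u_n)_{n\in\NN}$ and $(v_n)_{n\in\NN}$. We must show that the
sign of $F(\cdot,1)-G(\cdot,1)$ is constant on $Y$. This is immediate
from Lemma~\ref{l:5} if $u_n\to 0$ or $v_n\to 0$. Otherwise, that lemma
and the implicit function theorem provide a unique function
$t\colon Y\to\RPP$, which is of class $C^1$, such that
\begin{equation}
\label{e:ift}
(\forall y\in Y)\quad F(y,t(y))=G(y,1).
\end{equation}
The sign in question is that of $1-t(y)$, so it suffices to show that
$t$ is constant.

Under \ref{p:1i}, apply \eqref{e:star} to $(t(0)u_n)_{n\in\NN}$ and
$(v_n)_{n\in\NN}$. This gives $F(y,t(0))=G(y,1)$, hence $t(y)=t(0)$.
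Under \ref{p:1ii}, fix $y\in Y$ and interlace the sequences
$(y+t(y)u_n)_{n\in\NN}$ and $(y+v_n)_{n\in\NN}$. The resulting sequence
converges weakly to $y$ and, by \eqref{e:ift}, the values of $g$ along
it converge. Hence $\nabla g(y+t(y)u_n)-\nabla g(y+v_n)\weakly 0$, and
so $\nabla_{\!y}F(y,t(y))=\nabla_{\!y}G(y,1)$. Differentiating
\eqref{e:ift} now yields $\partial_tF(y,t(y))\nabla t(y)=0$, whence
$\nabla t(y)=0$.

\ref{p:1iii}$\Rightarrow$\ref{p:1i}: If $g(u_n)-g(v_n)\to 0$, the
bounded sequence $(g(y+u_n)-g(y+v_n))_{n\in\NN}$ has no cluster point
other than $0$.

\ref{p:1iii}$\Rightarrow$\ref{p:1iv}: Take subsequences $p_n\weakly a$
and $q_n\weakly b$ of $(x_n)_{n\in\NN}$, and let $w\in\XX^*$. After
extraction, $Up_n=y_1+u_n$ and $Uq_n=y_2+v_n$, where $u_n\weakly 0$ and
$v_n\weakly 0$. Apply Lemma~\ref{l:5} on $Y=\spa\{y_1,y_2,w\}$ to
obtain $F$ and $G$, and set $\sigma=F(\cdot,1)$ and $\tau=G(\cdot,1)$.
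As linear forms on $Y$, $\nabla\sigma(y_1)=a$ and $\nabla\tau(y_2)=b$.
The hypothesis and Lemma~\ref{l:3}\ref{l:3ii} give
\begin{equation}
\label{e:two}
(\forall z\in\{a,b\})\quad
\sigma(y_1)-\pair{z}{y_1}=\tau(y_2)-\pair{z}{y_2}.
\end{equation}
By convexity,
$\sigma(y_2)\geq\sigma(y_1)+\pair{a}{y_2-y_1}=\tau(y_2)$ and, likewise,
$\tau(y_1)\geq\sigma(y_1)$. Thus $\sigma-\tau$ vanishes somewhere on the
segment $[y_1,y_2]$, and \ref{p:1iii} forces $\sigma=\tau$. Now $y_1$
minimizes $\sigma-\pair{a}{\cdot}$ over $Y$ and, by \eqref{e:two}, so
does $y_2$. Therefore $a=\nabla\sigma(y_2)=b$ on $Y$. In particular
$\pair{a-b}{w}=0$ and, since $w$ is arbitrary, $a=b$.

\ref{p:1iv}$\Rightarrow$\ref{p:1ii}: The sequence $x_n=\nabla g(y_n)$
is bounded, and $D(z,x_n)=f(z)+g(y_n)-\pair{z}{y_n}$ converges for
every $z\in\XX$.
\end{proof}

\begin{remark}
If $\nabla f$ is weakly sequentially continuous, so is its inverse
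$\nabla g$, and \ref{p:1ii} holds. Item \ref{p:1iv} is the uniqueness
property required in the general theory of Bregman monotone algorithms
\cite{Sico03}. Thus, for uniform kernels, \eqref{e:star} can replace
weak sequential continuity wherever the latter serves to show that the
weak cluster point is unique.
\end{remark}

\section{Weak convergence}
\label{sec:5}

\subsection{Preview}

To prove necessity, we take a sequence that violates
Proposition~\ref{p:1}\ref{p:1ii} and build a convex function whose
proximal iterates follow it. The function penalizes a list of
half-spaces with rapidly decreasing weights, so that the iterates meet
these constraints one after the other. The half-spaces turn slowly, and
they carry the iterate from one term of the sequence to the next while
$D(0,x_n)$ hardly decreases. The idea of slow rotations through
successive directions comes from the Hilbertian counterexamples to
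strong convergence of Baillon \cite{Bail78}, G\"uler \cite{Gule91}, and
Hundal \cite{Hund04}. Here the kernel is arbitrary and the iterates
cannot be computed, so we rely on a priori estimates only.

\subsection{Orbits that follow a prescribed sequence}

\begin{proposition}
\label{p:2}
Let $U=\nabla f$ be a uniform kernel and set $g=f^*$. Suppose that
$y_n\weakly y$ in $\XX^*$, that $g(y_n)\to\ell>g(y)$, and that the
points $p_n=\nabla g(y_n)$ satisfy $p_{2n}\weakly a$ and
$p_{2n+1}\weakly b$. Let $\eta\in\RPP$. Then there exist a convex
function $\varphi\colon\XX\to\RP$ with a Lipschitzian gradient and
$\varphi(0)=0$, a point $x_0\in\XX$, and strictly increasing sequences
$(l_k)_{k\geq 1}$ and $(n_k)_{k\geq 1}$ in $\NN$ such that the iterates
\eqref{e:plain} with $M=\nabla\varphi$ satisfy
\begin{equation}
\label{e:follow}
(\forall k\geq 1)\quad n_k\equiv k\;(\mathrm{mod}\;2)
\quad\text{and}\quad\|x_{l_k}-p_{n_k}\|\leq\eta.
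\end{equation}
\end{proposition}
\begin{proof}
Let $\Pi$ be a bounded finite-rank projection on $\XX^*$ whose null
space is the annihilator of $\{a,b\}$. Then $\Pi(y_n-y)\to 0$, and
subtracting this vector from $y_n$ changes $p_n$ and $g(y_n)$ by
quantities that tend to $0$ in norm. Since $\eta$ is arbitrary and
$n_1$ can be taken as large as we wish below, we may assume that
\begin{equation}
\label{e:ab}
(\forall n\in\NN)\quad\pair{a}{y_n-y}=\pair{b}{y_n-y}=0.
\end{equation}
Set $\Delta=\ell-g(y)$ and
$S=\{v\in\XX^*\mid g(v)\leq\ell+\Delta\}$. By
Lemma~\ref{l:3}\ref{l:3i}, there exists $R\geq 1$ such that
\begin{equation}
\label{e:R}
d_S(v)\leq 1\quad\Rightarrow\quad
\|v-y\|\leq R\;\;\text{and}\;\;\|\nabla g(v)\|\leq R.
\end{equation}
Set $\delta=\Delta/(5R)$. Let $\omega$ be an increasing modulus of
continuity for both $U$ on the ball of center $0$ and radius $2R$, and
$U^{-1}$ on the ball of center $y$ and radius $R$. Fix
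$0<\varepsilon\leq\min\{1,\Delta/2\}$. Its value is specified in Step~5
and depends only on $f$, $R$, $\Delta$, and $\eta$. For $k\geq 1$, pick
$\theta_k\in\left]0,1\right]$ such that
$\theta_k\omega(\theta_k)\leq 2^{-k-1}\varepsilon$.

\medskip\noindent
\emph{Step 1: The directions.}
We choose $n_1<n_2<\cdots$ with $n_k\equiv k\;(\mathrm{mod}\;2)$ so
that, with $u_k=y_{n_k}-y$, $q_k=p_{n_k}$,
$E_k=\spa\{u_1,\ldots,u_k\}$, and $E_0=\{0\}$,
\begin{align}
&|g(y+u_k)-\ell|\leq\varepsilon,\label{e:s1}\\
&(\forall w\in E_{k-1})\quad|\pair{q_k}{w}|\leq\varepsilon\|w\|,
\label{e:s2}\\
&(\forall w\in E_{k-1})\quad\|w\|\leq R\;\Rightarrow\;
|\pair{\nabla g(y+w)}{u_k}|\leq\delta\theta_k/2,\label{e:s3}\\
&d_{E_{k-1}}(u_k)\geq\delta.\label{e:s4}
\end{align}
Given $E_{k-1}$, each condition holds for all large $n_k$. This is
clear for \eqref{e:s1}. For \eqref{e:s2}, it follows from \eqref{e:ab}
and $\dim E_{k-1}<+\infty$. For \eqref{e:s3}, note that $y_n-y$ tends
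to $0$ uniformly on compact subsets of $\XX$. As for \eqref{e:s4},
whenever $|g(y_n)-\ell|\leq\varepsilon$, we have $y_n\in S$ and
\begin{equation}
\label{e:low}
R\|y_n-y\|\geq\pair{p_n}{y_n-y}\geq g(y_n)-g(y)\geq\Delta/2.
\end{equation}
If $d_{E_{k-1}}(y_n-y)<\delta$ infinitely often, the corresponding
nearest points cluster at some $w\in E_{k-1}$, and $\|w\|\leq\delta$ by
weak lower semicontinuity of the norm. Then
$\varliminf\|y_n-y\|\leq 2\delta$, which contradicts \eqref{e:low}.

By \eqref{e:R}, $\|u_k\|\leq R$ and $\|q_k\|\leq R$. By \eqref{e:s4},
the Hahn--Banach theorem, and reflexivity, there exist $e_k$ and $h_k$
in $\XX$ such that
\begin{equation}
\begin{cases}
e_k\perp E_{k-1},\quad\pair{e_k}{u_k}=1,\quad\|e_k\|\leq 1/\delta\\
h_k\perp E_{k-1},\quad\pair{h_k}{u_k}=-1,\quad\pair{h_k}{u_{k+1}}=1.
\end{cases}
\end{equation}

\medskip\noindent
\emph{Step 2: The half-spaces.}
Set $K_k=8R^2\|h_k\|$ and take an integer $m_k\geq K_k$ such that
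$K_k\omega(K_k/m_k)\leq 2^{-k-1}\varepsilon$. Let $(d_j)_{j\in\NN}$ be
the list that starts with $d_0=u_1$ and continues with blocks
$k=1,2,\ldots$, where block $k$ consists of the $m_k+1$ entries
\begin{equation}
(1-s)u_{k+1}-su_k,\quad s=0,\,1/m_k,\,2/m_k,\ldots,\,1.
\end{equation}
Then $\|d_j\|\leq R$. Set
$C_j=\{x\in\XX\mid\min_{i\leq j}\pair{x}{d_i}\geq 0\}$, and let $j_k$
be the index that immediately precedes block $k$. By induction,
$\spa\{d_0,\ldots,d_{j_k}\}=E_k$ and
\begin{equation}
\label{e:C1}
C_{j_k}=\{x\in\XX\mid x\perp E_{k-1},\;\pair{x}{u_k}\geq 0\},
\end{equation}
while, if $j$ is the index of entry $s$ of block $k$,
\begin{equation}
\label{e:C2}
C_j=\{x\in C_{j_k}\mid\pair{x}{u_{k+1}}\geq 0,\;
\pair{x}{u_{k+1}}\geq s\pair{x}{u_k+u_{k+1}}\}.
\end{equation}
For this index $j$, set $\rho_j=\theta_{k+1}$ if $s=0$, and
$\rho_j=K_k/m_k$ if $s>0$. Then
\begin{equation}
\label{e:rho}
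0<\rho_j\leq 1\quad\text{and}\quad
\sum_{j\geq 1}\rho_j\omega(\rho_j)\leq\varepsilon.
\end{equation}
We claim that, for each $j\in\NN$, there exists
$\tau_j\in\left]0,\varepsilon\right]$ such that, for every $x\in\XX$,
\begin{equation}
\label{e:claim}
\left.
\begin{array}{l}
Ux\in S,\quad d_{C_j}(x)\leq\tau_j\\
d_{\spa\{d_0,\ldots,d_j\}}(Ux-y)\leq\tau_j
\end{array}
\right\}\quad\Rightarrow\quad d_{C_{j+1}}(x)\leq\rho_{j+1}.
\end{equation}
Indeed, let $x$ satisfy the premises and take $c\in C_j$ with
$\|c-x\|\leq\tau_j$. Then $\|c\|\leq 2R$.

Suppose that $j+1$ indexes an entry $s>0$ of block $k$. Then
$\xi=\pair{c}{u_k+u_{k+1}}\in[0,4R^2]$ and
$\pair{c}{u_{k+1}}\geq(s-1/m_k)\xi$. Hence
$t=\max\{0,s\xi-\pair{c}{u_{k+1}}\}\leq 4R^2/m_k$. Replacing $c$ with
$c+th_k$ preserves $\xi$ and brings $\pair{c}{u_{k+1}}$ into
$[s\xi,\xi]$, so $c+th_k\in C_{j+1}$ by \eqref{e:C1}--\eqref{e:C2}. Thus
$d_{C_{j+1}}(x)\leq\tau_j+\rho_{j+1}/2$.

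Suppose instead that $j=j_k$. Take $w\in E_k$ with
$\|Ux-y-w\|\leq\tau_j$. Then $\|w\|\leq R$ by \eqref{e:R}, and
$\|c-\nabla g(y+w)\|\leq\tau_j+\omega(\tau_j)$. Since
$c-\pair{c}{u_{k+1}}e_{k+1}\in C_{j+1}$, \eqref{e:s3} yields
\begin{equation}
d_{C_{j+1}}(x)\leq\tau_j+\frac{|\pair{c}{u_{k+1}}|}{\delta}
\leq\tau_j+\frac{\rho_{j+1}}{2}
+\frac{R(\tau_j+\omega(\tau_j))}{\delta}.
\end{equation}
In both cases, \eqref{e:claim} holds when $\tau_j$ is small enough.

\medskip\noindent
\emph{Step 3: The function.}
Let $\kappa_j$ be the constant of Lemma~\ref{l:hof} for $C_j$. Set
$x_0=q_1$, $N_0=0$, $\mu_0=1$, and $\mu_1=1/2$. For $j=1,2,\ldots$,
choose an integer $N_j>N_{j-1}$ and then
$\mu_{j+1}\in\left]0,\mu_j/2\right]$ such that
\begin{equation}
\label{e:mu}
\kappa_j^2D(0,x_0)\leq\tau_j^2\mu_jN_j\quad\text{and}\quad
4R^4N_j\mu_{j+1}\leq 2^{-j}\tau_j.
\end{equation}
Define
\begin{equation}
\varphi\colon x\mapsto\frac12\sum_{j\in\NN}
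\mu_j\max\{0,-\pair{x}{d_j}\}^2.
\end{equation}
This function is convex, $\varphi\geq\varphi(0)=0$, and
$\nabla\varphi\colon x\mapsto-\sum_j\mu_j\max\{0,-\pair{x}{d_j}\}d_j$
is Lipschitzian. The iterates \eqref{e:plain} satisfy
$Ux_n-Ux_{n+1}=\nabla\varphi(x_{n+1})$.

\medskip\noindent
\emph{Step 4: The values $g(Ux_n)$ stay close to $\ell$.}
Since $\pair{x}{\nabla\varphi(x)}=2\varphi(x)$,
Lemma~\ref{l:3}\ref{l:3ii} and \ref{l:3iv} give
\begin{equation}
\label{e:dec}
g(Ux_n)-g(Ux_{n+1})=D(0,x_n)-D(0,x_{n+1})\geq 2\varphi(x_{n+1}).
\end{equation}
Hence $Ux_n\in S$ and $\|x_n\|\leq R$ for every $n\in\NN$. In addition,
$\varphi(x_n)-\varphi(x_{n+1})\geq
\pair{x_n-x_{n+1}}{Ux_n-Ux_{n+1}}\geq 0$, so summing \eqref{e:dec}
yields $2n\varphi(x_n)\leq D(0,x_0)$. Set $z_j=x_{N_j}$. For $j\geq 1$,
Lemma~\ref{l:hof} and \eqref{e:mu} imply that
\begin{equation}
\label{e:near}
d_{C_j}(z_j)\leq\kappa_j\sqrt{2\varphi(z_j)/\mu_j}\leq\tau_j.
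\end{equation}
Furthermore, the terms of index $i>j$ in $\nabla\varphi(x_n)$ have
total norm at most $2R^3\mu_{j+1}$. Hence, by \eqref{e:mu}, for every
$n\leq N_j$ we can write
\begin{equation}
\label{e:split}
Uz_j-Ux_n=\sum_{i=0}^jt_id_i+r,\quad\text{where}\quad t_i\geq 0
\quad\text{and}\quad\|r\|\leq\frac{2^{-j}\tau_j}{2R}.
\end{equation}
Since $Ux_0-y=d_0$, \eqref{e:near} and \eqref{e:split} with $n=0$ show
that $z_j$ satisfies the premises of \eqref{e:claim}. This is also true
for $j=0$, as $x_0\in C_0$ by \eqref{e:low}.

Now let $j\geq 1$. By \eqref{e:claim}, there exists $c\in C_j$ with
$\|c-z_{j-1}\|\leq\rho_j$. We have $\|c\|\leq 2R$ and
$\pair{c}{d_i}\geq 0$ for $i\leq j$. Therefore
Lemma~\ref{l:3}\ref{l:3ii} and \eqref{e:split} with $n=N_{j-1}$ yield
\begin{align}
g(Uz_{j-1})-g(Uz_j)
&=D(c,z_{j-1})-D(c,z_j)-\pair{c}{Uz_j-Uz_{j-1}}\nonumber\\
&\leq\rho_j\omega(\rho_j)+2^{-j}\varepsilon.
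\end{align}
Summing over $j$ and using \eqref{e:rho}, \eqref{e:s1}, and
\eqref{e:dec}, we obtain
\begin{equation}
\label{e:level}
(\forall n\in\NN)\quad|g(Ux_n)-\ell|\leq 3\varepsilon.
\end{equation}

\medskip\noindent
\emph{Step 5: Locating the iterates.}
Fix $k\geq 1$, and set $l_k=N_{j_k}$ and $x=x_{l_k}$. The constants
implicit in $O(\varepsilon)$ below depend only on $R$ and $\Delta$.
Since $x$ satisfies the premises of \eqref{e:claim} for $j=j_k$,
\begin{equation}
Ux=y+\beta u_k+w+r,\quad\text{where}\quad
\beta\in\RR,\;w\in E_{k-1},\;\|r\|\leq\varepsilon.
\end{equation}
By \eqref{e:R}, $\|\beta u_k+w\|\leq R$. Hence \eqref{e:s4} gives
$|\beta|\leq R/\delta$ and $\|w\|\leq R+R^2/\delta$. As $x$ is within
$\varepsilon$ of the cone \eqref{e:C1}, and in view of \eqref{e:s2},
\begin{equation}
\label{e:small}
\pair{x}{w+r}=O(\varepsilon),\quad
\pair{q_k}{w+r}=O(\varepsilon),\quad
\pair{x}{u_k}\geq-R\varepsilon.
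\end{equation}
Apply the inequality $g(v')\geq g(v)+\pair{\nabla g(v)}{v'-v}$ to the
three pairs $(v,v')=(y+u_k,Ux)$, $(Ux,y)$, and $(Ux,y+u_k)$. With
\eqref{e:s1}, \eqref{e:level}, and \eqref{e:small}, this gives
\begin{equation}
(\beta-1)\pair{q_k}{u_k}\leq O(\varepsilon),\quad
\beta\pair{x}{u_k}\geq\Delta-O(\varepsilon),\quad
(1-\beta)\pair{x}{u_k}\leq O(\varepsilon).
\end{equation}
The first inequality and \eqref{e:low} show that
$\beta\leq 1+O(\varepsilon)$. For small $\varepsilon$, the second shows
that $|\pair{x}{u_k}|\geq\delta\Delta/(2R)$, and \eqref{e:small} then
forces $\pair{x}{u_k}\geq\delta\Delta/(2R)$. The third now gives
$\beta\geq 1-O(\varepsilon)$. Altogether,
\begin{equation}
D(x,q_k)\leq\pair{x-q_k}{Ux-Uq_k}
=\pair{x-q_k}{(\beta-1)u_k+w+r}=O(\varepsilon).
\end{equation}
Since $\|x\|\leq R$ and $\|q_k\|\leq R$, Lemma~\ref{l:3}\ref{l:3iii}
shows that $\|x-q_k\|\leq\eta$ when $\varepsilon$ is below a threshold
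that depends only on $f$, $R$, $\Delta$, and $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

\ref{t:1iii}$\Rightarrow$\ref{t:1ii}: Except for its last step, the
argument is the classical one \cite{Sico03,Ecks93}. Let $z\in\zer M$.
Since $(Ux_n-Ux_{n+1})/\gamma_n\in Mx_{n+1}$, monotonicity and
Lemma~\ref{l:3}\ref{l:3iv} give
\begin{equation}
D(z,x_{n+1})+D(x_{n+1},x_n)\leq D(z,x_n).
\end{equation}
Thus $(D(z,x_n))_{n\in\NN}$ converges and $D(x_{n+1},x_n)\to 0$. By
Lemma~\ref{l:3}\ref{l:3i}--\ref{l:3iii}, $(x_n)_{n\in\NN}$ is bounded
and $(Ux_n-Ux_{n+1})/\gamma_n\to 0$. Its weak sequential cluster points
therefore lie in $\zer M$ by Lemma~\ref{l:1}\ref{l:1iv}, and
Proposition~\ref{p:1}\ref{p:1iv} gives weak convergence.

\ref{t:1ii}$\Rightarrow$\ref{t:1i}: Take $\gamma_n\equiv 1$.

\ref{t:1i}$\Rightarrow$\ref{t:1iii}: Theorem~\ref{t:2} with
$\lambda=1$ shows that $U=\nabla f$ with $f$ convex. Set $g=f^*$ and
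suppose that \eqref{e:star} fails. By Proposition~\ref{p:1}, there is a
sequence $y_n\weakly y$ such that $g(y_n)\to\ell\in\RR$ and the bounded
sequence $p_n=\nabla g(y_n)$ has no weak limit. After extraction,
$p_{2n}\weakly a$ and $p_{2n+1}\weakly b\neq a$. By
Lemma~\ref{l:3}\ref{l:3ii}, $D(\nabla g(y),p_n)\to\ell-g(y)$, and this
limit is strictly positive by Lemma~\ref{l:3}\ref{l:3iii}. Apply
Proposition~\ref{p:2} with $\eta=\|a-b\|/3$. If the resulting iterates
had a weak limit, \eqref{e:follow} would place it within $\eta$ of both
$a$ and $b$, which is impossible. This contradicts \ref{t:1i}, and it
also proves the last assertion of the theorem.\qed

\section{Special cases and variants}
\label{sec:6}

\subsection{Euclidean spaces and strong convergence}

In finite dimensions, no prior assumption on $U$ is needed.

\begin{corollary}
Let $U\colon\RR^N\to\RR^N$ be any operator. Then $U$ is a kernel that
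satisfies Theorem~\ref{t:1}\ref{t:1i} if and only if it is the gradient
of a differentiable, strictly convex, and supercoercive function.
\end{corollary}
\begin{proof}
Differentiable convex functions on $\RR^N$ are of class $C^1$, and
\eqref{e:star} is automatic. Now combine Theorem~\ref{t:1} with
Lemma~\ref{l:2} and Lemma~\ref{l:3}\ref{l:3i}.
\end{proof}

G\"uler's counterexample \cite{Gule91}, which concerns $U=\Id$, extends
to all uniform kernels.

\begin{corollary}
Suppose that $\dim\XX=+\infty$ and let $U$ be a uniform kernel. Then,
for some instance of Problem~\ref{prob:1} and some $x_0\in\XX$, the
sequence \eqref{e:plain} does not converge strongly.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:2}, we may assume that $U=\nabla f$. Set $g=f^*$ and
take unit vectors $y_n\weakly 0$ in $\XX^*$. After extraction,
$p_n=\nabla g(y_n)$ converges weakly and, by Lemma~\ref{l:5},
$g(y_n)\to\ell>g(0)$. Apply Proposition~\ref{p:2} with
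$\eta<\ell-g(0)$. If the iterates converged strongly, we would have
$\pair{x_{l_k}}{y_{n_k}}\to 0$, and hence the contradiction
$\ell-g(0)\leq\varliminf\pair{p_{n_k}}{y_{n_k}}\leq\eta$.
\end{proof}

\subsection{Radial kernels and product spaces}

Let $\phi$ be an increasing homeomorphism of $\RP$, and set
$\vartheta(r)=\int_0^r\phi$ and $\psi(r)=\int_0^r\phi^{-1}$. If $\XX$ is
uniformly convex and uniformly smooth, then $f=\vartheta(\|\cdot\|)$
has conjugate $\psi(\|\cdot\|)$, and the gradients of the norms of
$\XX$ and $\XX^*$ are uniformly continuous on the unit spheres
\cite{Cior90}. In view of Lemma~\ref{l:2}\ref{l:2iii}, $\nabla f$ is
then a uniform kernel. It is the duality mapping with gauge $\phi$.

\begin{example}
\label{ex:1}
Let $\XX$ be a Hilbert space or $\ell^p$, where $1<p<+\infty$. Then,
for every gauge $\phi$, the duality mapping satisfies
Theorem~\ref{t:1}\ref{t:1ii}. In an infinite-dimensional Hilbert space,
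it is weakly sequentially continuous only if $\phi$ is linear.
\end{example}
\begin{proof}
Let $q=2$ in the Hilbert case and $q=p/(p-1)$ otherwise. If
$u_n\weakly 0$ in $\XX^*$, then
$\|y+u_n\|^q-\|y\|^q-\|u_n\|^q\to 0$. The premise of \eqref{e:star}
means that $\|u_n\|-\|v_n\|\to 0$. It therefore implies that
$\|y+u_n\|-\|y+v_n\|\to 0$, which proves \eqref{e:star}. For the second
claim, let $(e_n)_{n\in\NN}$ be orthonormal, let $0<r<s$, and set
$x_n=re_0+\sqrt{s^2-r^2}\,e_n$. Then $x_n\weakly re_0$ and
$\nabla f(x_n)\weakly(r\phi(s)/s)e_0$, whereas
$\nabla f(re_0)=\phi(r)e_0$.
\end{proof}

Splitting methods are typically set up in product spaces
\cite{Acta24}. The next example shows that the product of two kernels
that need no projection step may need one.

\begin{example}
Let $\HH$ be an infinite-dimensional Hilbert space, suppose that $\phi$
is not linear, and define $f(x_1,x_2)=\|x_1\|^2/2+\vartheta(\|x_2\|)$
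on $\XX=\HH\oplus\HH$. Then the uniform kernel $\nabla f$ violates
Theorem~\ref{t:1}\ref{t:1i}. For every $\varepsilon\in\RPP$, this
applies to the $C^\infty$, $1$-strongly monotone, and
$(1+\varepsilon)$-Lipschitzian gradient kernel
\begin{equation}
U\colon(x_1,x_2)\mapsto
\Bigl(x_1,\;x_2+\varepsilon x_2\big/\sqrt{1+\|x_2\|^2}\Bigr).
\end{equation}
\end{example}
\begin{proof}
Take $0<r<s$ such that $\psi'(r)/r\neq\psi'(s)/s$, set
$t=\sqrt{2(\psi(s)-\psi(r))}$, and let $(e_n)_{n\in\NN}$ be orthonormal
in $\HH$. For $n\geq 1$, set $y_{2n}=(te_n,re_0)$ and
$y_{2n+1}=(0,re_0+\sqrt{s^2-r^2}\,e_n)$. Then $y_n\weakly(0,re_0)$ and
$f^*(y_n)=\psi(s)$. However, the even and odd terms of
$(\nabla f^*(y_n))_{n\geq 2}$ have the distinct weak limits
$(0,\psi'(r)e_0)$ and $(0,(r\psi'(s)/s)e_0)$. Thus
Proposition~\ref{p:1}\ref{p:1ii} fails.
\end{proof}

\subsection{Lebesgue spaces}

Opial showed that $L^p(0,1)$ has no weakly continuous duality mapping
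when $p\neq 2$ \cite{Opia67}. We now show that weak convergence itself
fails there, whichever uniform kernel is used.

\begin{theorem}
\label{t:3}
Let $\XX=L^p(0,1)$, where $1<p<+\infty$ and $p\neq 2$, and let $U$ be a
uniform kernel. Then, for some instance of Problem~\ref{prob:1} and
some $x_0\in\XX$, the sequence \eqref{e:plain} does not converge
weakly. If $U$ is a gradient, for instance a duality mapping, then $M$
can be taken to be the Lipschitzian gradient of a convex function.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:1}, it suffices to assume that $U=\nabla f$ and that
\eqref{e:star} holds, and to reach a contradiction. Set $g=f^*$ and
$q=p/(p-1)$. Let $\TT$ be the set of functions on $\XX^*=L^q(0,1)$ that
are pointwise limits $\lim g(\cdot+u_n)$ with $u_n\weakly 0$.

Since $\XX^*$ is separable and $g$ is Lipschitzian on bounded sets,
there are unit vectors $w_n\weakly 0$ such that
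$\sigma_t=\lim g(\cdot+tw_n)$ exists for every $t\geq 0$. By
Lemma~\ref{l:5}, $t\mapsto\sigma_t(0)$ is a homeomorphism from $\RP$
onto $\left[g(0),+\infty\right[$. Every $\tau\in\TT$ satisfies
$\tau(0)\geq g(0)$, so \eqref{e:star} gives
$\TT=\{\sigma_t\}_{t\geq 0}$. Moreover, $t\mapsto\sigma_t$ is
continuous for uniform convergence on bounded sets. Consequently,
\begin{equation}
\label{e:unif}
\text{in $\TT$, convergence at $0$ implies uniform convergence on
bounded sets.}
\end{equation}

Let $(I_i)_{i\in\NN}$ be disjoint nondegenerate subintervals of
$\left]0,1\right[$, and let $(r_{i,n})_{n\in\NN}$ be the Rademacher
functions of $I_i$, normalized in $L^q$. For each $i$,
$r_{i,n}\weakly 0$. Fix $\rho\in\RPP$ and an integer $k\geq 1$. In what
follows, limits in $i$ and $n$ are taken along a free ultrafilter. For
$\tau\in\TT$, set
\begin{equation}
T_i\tau=\lim_n\tau(\cdot+\rho r_{i,n}).
\end{equation}
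Then $T_i\tau\in\TT$. Indeed, if $(u_m)_{m\in\NN}$ generates $\tau$, a
diagonal argument over a countable dense subset of $\XX^*$ shows that
$T_i\tau$ is generated by a sequence
$(\rho r_{i,n_j}+u_{m_j})_{j\in\NN}$ with $n_j\to+\infty$ and
$m_j\to+\infty$, which is weakly null.

Set $\tau_0=g$, and let $\tau_{j+1}$ be the element of $\TT$ such that
$\tau_{j+1}(0)=\lim_i(T_i\tau_j)(0)$. By \eqref{e:unif},
$\tau_{j+1}=\lim_iT_i\tau_j$. Unfolding this recursion gives
\begin{equation}
\label{e:L1}
\tau_k(0)=\lim_{i_1}\lim_{n_1}\cdots\lim_{i_k}\lim_{n_k}
g\bigl(\rho(r_{i_1,n_1}+\cdots+r_{i_k,n_k})\bigr).
\end{equation}
On the other hand, $\lim_iT_i^jg=\tau_j$ uniformly on bounded sets for
every $j$. Indeed, if this holds for $j$, then
$\lim_i(T_i^{j+1}g)(0)=\lim_i(T_i\tau_j)(0)=\tau_{j+1}(0)$, and
\eqref{e:unif} applies. Hence
\begin{equation}
\label{e:L2}
\tau_k(0)=\lim_i\lim_{n_1}\cdots\lim_{n_k}
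g\bigl(\rho(r_{i,n_1}+\cdots+r_{i,n_k})\bigr).
\end{equation}
In \eqref{e:L1} we may take $i_1<\cdots<i_k$, and the argument of $g$
then has norm $\rho k^{1/q}$. In \eqref{e:L2} we may take
$n_1<\cdots<n_k$. By Khintchine's inequality, the argument of $g$ then
has norm between $A\rho\sqrt{k}$ and $B\rho\sqrt{k}$, where
$A,B\in\RPP$ depend only on $q$. Now take $\rho=k^{-1/4-1/(2q)}$ and
let $k\to+\infty$. Since $q\neq 2$, one of these two norms tends to $0$
and the other to $+\infty$. As $g$ is continuous at $0$ and
supercoercive, \eqref{e:L1} and \eqref{e:L2} are incompatible for large
$k$.
\end{proof}

\begin{remark}
Our results concern a fixed kernel defined on all of $\XX$. Kernels
with a smaller domain, such as gradients of entropies, are not covered.
For nonuniform kernels in infinite dimensions, Theorem~\ref{t:2} still
shows that being a gradient is necessary, but we do not have a
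characterization.
\end{remark}

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{1pt}

\bibitem{Bail78}
J.-B. Baillon, Un exemple concernant le comportement asymptotique de la
solution du probl\`eme $du/dt+\partial\varphi(u)\ni 0$,
\emph{J. Funct. Anal.} 28 (1978), 369--376.

\bibitem{Sico03}
H. H. Bauschke, J. M. Borwein, and P. L. Combettes, Bregman monotone
optimization algorithms, \emph{SIAM J. Control Optim.} 42 (2003),
596--636.

\bibitem{Baus10}
H. H. Bauschke, X. Wang, and L. Yao, General resolvents for monotone
operators: characterization and extension, in \emph{Biomedical
Mathematics: Promising Directions in Imaging, Therapy Planning, and
Inverse Problems}, Medical Physics Publishing, 2010.

\bibitem{Jmaa20}
M. N. B\`ui and P. L. Combettes, Warped proximal iterations for
monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315.

\bibitem{Bura00}
R. S. Burachik and S. Scheimberg, A proximal point method for the
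variational inequality problem in Banach spaces, \emph{SIAM J. Control
Optim.} 39 (2000), 1633--1649.

\bibitem{Cens92}
Y. Censor and S. A. Zenios, Proximal minimization algorithm with
$D$-functions, \emph{J. Optim. Theory Appl.} 73 (1992), 451--464.

\bibitem{Cior90}
I. Cioranescu, \emph{Geometry of Banach Spaces, Duality Mappings and
Nonlinear Problems}, Kluwer, 1990.

\bibitem{Acta24}
P. L. Combettes, The geometry of monotone operator splitting methods,
\emph{Acta Numer.} 33 (2024), 487--632; arXiv:2310.08443.

\bibitem{Ecks93}
J. Eckstein, Nonlinear proximal point algorithms using Bregman
functions, with applications to convex programming, \emph{Math. Oper.
Res.} 18 (1993), 202--226.

\bibitem{Gise21}
P. Giselsson, Nonlinear forward-backward splitting with projection
correction, \emph{SIAM J. Optim.} 31 (2021), 2199--2226.

\bibitem{Gule91}
O. G\"uler, On the convergence of the proximal point algorithm for
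convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.

\bibitem{Hoff52}
A. J. Hoffman, On approximate solutions of systems of linear
inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{Hund04}
H. S. Hundal, An alternating projection that does not converge in norm,
\emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{Kalt93}
N. J. Kalton, $M$-ideals of compact operators, \emph{Illinois J. Math.}
37 (1993), 147--169.

\bibitem{Kami04}
S. Kamimura, F. Kohsaka, and W. Takahashi, Weak and strong convergence
theorems for maximal monotone operators in a Banach space,
\emph{Set-Valued Anal.} 12 (2004), 417--429.

\bibitem{Kriv81}
J.-L. Krivine and B. Maurey, Espaces de Banach stables, \emph{Israel J.
Math.} 39 (1981), 273--295.

\bibitem{Lata17}
P. Latafat and P. Patrinos, Asymmetric forward-backward-adjoint
splitting for solving monotone inclusions involving three operators,
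\emph{Comput. Optim. Appl.} 68 (2017), 57--93.

\bibitem{Lema26}
B. K. Le, Z. Mazgouri, and M. Th\'era, Monotonicity of pairs of
operators and generalized inertial proximal method, arXiv:2601.12738,
2026.

\bibitem{Marc26}
R. T. Marcavillaca and F. Rold\'an, Inexact warped resolvent
iterations, arXiv:2606.15426, 2026.

\bibitem{Opia67}
Z. Opial, Weak convergence of the sequence of successive approximations
for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967),
591--597.

\bibitem{Quwu26}
H. Qu, Y. Wu, and T. Chaffey, Splitting compositions of monotone
operators, arXiv:2610.39480, 2026.

\bibitem{Rock70}
R. T. Rockafellar, On the maximality of sums of nonlinear monotone
operators, \emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

\bibitem{Rock76}
R. T. Rockafellar, Monotone operators and the proximal point algorithm,
\emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{Zeid90}
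E. Zeidler, \emph{Nonlinear Functional Analysis and Its Applications
II/B: Nonlinear Monotone Operators}, Springer, 1990.

\end{thebibliography}
\end{document}
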